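# A speed limit for the improved ellipsoid method on convex quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the improved deep cut ellipsoid method of Beck and Sabach can gain over the classical method on unconstrained strongly convex quadratic problems in dimension $n\ge4$. We determine its fastest possible rate of volume decrease. The exponent is less than $16/9$ times the classical one, and the ratio tends to $16/9$. The same limit governs the function values on individual instances. For almost every instance whose eigenvalues lie below the initial Lipschitz estimate, the sequence of errors cannot converge at a faster linear rate. If the depths are perturbed by arbitrarily small random amounts, then on every instance satisfying explicit nondegeneracy conditions, even the best iterate almost surely needs more than $\frac9{16}n^2\ln(1/\varepsilon)$ iterations for small $\varepsilon$. Finally, we construct exactly self-similar runs, started from nearly spherical ellipsoids, whose function values attain the limiting exponent up to a factor $1-O(n^{-2})$.

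*Keywords:* Ellipsoid method; Deep cuts; Quadratic functions; Lower complexity bounds

## 1. Introduction

### 1.1. Short review of the improved ellipsoid method

We study the problem

$$(\mathrm P):\qquad \min\{f(x):x\in\mathbb R^n\},$$

where $f$ is convex and has a Lipschitz gradient, a minimizer $x^*$ and optimal value $f^*$. The ellipsoid method encloses $x^*$ in sets

$$E_k=\{x:(x-c_k)^TP_k^{-1}(x-c_k)\le1\}.$$

Its update is written in terms of three functions of a depth $\alpha\in(-1/n,1)$:

$$\tau=\frac{1+n\alpha}{n+1},\qquad \delta=\frac{n^2(1-\alpha^2)}{n^2-1},\qquad s=\frac{2(1+n\alpha)}{(n-1)(1-\alpha)}.$$

Their values at $\alpha_k$ are denoted by $\tau_k,\delta_k,s_k$.

**The ellipsoid method**

- *Initialization.* Take $c_0=0$ and $P_0=R^2I$, where $\|x^*\|\le R/2$.
- *General step.* Let $g_k=\nabla f(c_k)$, and stop if $g_k=0$. Choose $h_k$, put $N_k=(g_k^TP_kg_k)^{1/2}$ and $\alpha_k=h_k/N_k$, and set

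$$c_{k+1}=c_k-\tau_k\frac{P_kg_k}{N_k},\qquad P_{k+1}=\delta_k\left(P_k-\frac{s_k}{1+s_k}\frac{P_kg_kg_k^TP_k}{N_k^2}\right).\tag{1.1}$$

A step multiplies the volume by $e^{-v(\alpha_k)}$ (see [3]), where

$$v(\alpha)=\tfrac12\ln(1+s)-\tfrac n2\ln\delta=\int_{-1/n}^{\alpha}\frac{1+nx}{1-x^2}\,dx.\tag{1.2}$$

The classical method (CE) takes $h_k=0$. The deep cut method (DCE) of [7] takes $h_k=f(c_k)-\min_{j\le k}f(c_j)$.

The improved deep cut method (IDCE) of Beck and Sabach [2] has inputs $L_{-1}>0$ and $\eta>1$. It outputs the points $y_k=c_k-g_k/L_k$, where $L_k$ is the first of the numbers $L_{k-1},\eta L_{k-1},\dots$ for which

$$f(y_k)\le f(c_k)-\frac{\|g_k\|^2}{2L_k},\tag{1.3}$$

and it takes

$$h_k=\frac{\|g_k\|^2}{2L_k}+f(y_k)-\min_{j\le k}f(y_j).\tag{1.4}$$

The iteration bound of [2, Theorem 3.1] for accuracy $\varepsilon$ has leading term $n(n+1)\ln(1/\varepsilon)$. Its proof discards the depths, so it shows no gain over central cuts. The evidence for a gain in [2] consists of experiments with quadratic functions over a box that contains the minimizer in its interior.

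### 1.2. The quadratic setting

The following assumption is in force throughout.

**Assumption 1.** We have $n\ge4$ and $f(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$ with $A\succ0$.

**Main question:** by how much can the improved cuts accelerate the ellipsoid method on a given quadratic function?

The answer is expressed through the constants

$$\alpha_*=\frac{2}{3n+2+\sqrt{9n^2+4n+4}},\qquad v_*=v(\alpha_*),\qquad \rho_*=e^{-2v_*/n}.$$

We will see that $v_*/v(0)$ is less than $16/9$ and tends to $16/9$. Our results are as follows.

- The largest possible exponent of volume decrease for IDCE is exactly $v_*$ (Theorem 2.1).
- For almost every $(A,x^*)$ with $A\prec L_{-1}I$, the errors $f(y_k)-f^*$ are not $o(\rho_*^k)$ (Theorem 3.2).
- Suppose that $A$ has distinct eigenvalues, none of the form $\eta^iL_{-1}$, and that $x^*$ is orthogonal to no eigenvector. With arbitrarily small random perturbations of the depths, IDCE almost surely needs more than $\frac9{16}n^2\ln(1/\varepsilon)$ iterations for small $\varepsilon$ (Theorem 3.3). This holds however well conditioned $A$ is.
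- There are exactly self-similar runs whose function values nearly attain the limit (Theorem 4.1).

A lower bound on volumes does not by itself bound function values. If $x^*$ is an eigenvector of $A$, the centers stay on a line. The corresponding axis is multiplied by at most $n/(n+1)$ in each step, so $O(n\ln(1/\varepsilon))$ iterations suffice. Section 3 is devoted to excluding behavior of this kind.

**Remark 1.1.** The convergence theorems in [2,7,8] are upper bounds. Slow examples for linear inequalities are discussed in [3], and the slowness of the method even on easy problems is folklore [4]. The sharp oracle lower bound for smooth convex minimization [10] has order $n\ln(1/\varepsilon)$ as $\varepsilon\to0$, and a quadratic can be minimized exactly from $n+1$ gradients. Oracle arguments therefore cannot give the order $n^2\ln(1/\varepsilon)$. We know of no earlier lower bound of this order for quadratic functions.

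## 2. The limit on the depth of the cuts

### 2.1. The normalized iteration

Put

$$z_k=A^{1/2}(c_k-x^*),\qquad H_k=(A^{1/2}P_kA^{1/2})^{-1}.$$

Then $f(c_k)-f^*=\frac12\|z_k\|^2$ and $N_k^2=z_k^TH_k^{-1}z_k$. Direct calculation gives

$$2(1+s)\tau=s(1+\alpha),\qquad \delta-1=(1+s)\tau^2-s\alpha,\qquad \delta=(1+s)(1-\tau)^2.\tag{2.1}$$

By the Sherman–Morrison formula, (1.1) becomes

$$H_{k+1}=K_k/\delta_k,\qquad z_{k+1}=z_k-\frac{\tau_k}{N_k}H_k^{-1}z_k=B_kz_k,\tag{2.2}$$

where

$$K_k=H_k+\frac{s_k}{N_k^2}z_kz_k^T,\qquad B_k=I-t_kK_k^{-1},\qquad t_k=\frac{s_k(1+\alpha_k)}{2N_k}.$$

We also define

$$\beta_k=\|z_k\|^2/N_k,\qquad V_k=1-z_k^TH_kz_k.$$

Thus $\beta_k$ is the depth of a cut through $x^*$, and $V_k>0$ means that $x^*\in\operatorname{int}E_k$. The Cauchy–Schwarz inequality gives $V_k\le1-\beta_k^2$, with equality when $z_k$ is an eigenvector of $H_k$.

**Definition 1** (*Admissible run*). A run of (1.1), started from any ellipsoid with $V_0>0$, is *admissible* if $-\frac1{2n}\le\alpha_k\le\frac12\beta_k$ at every step.

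The upper bound says that $h_k\le f(c_k)-f^*$. Hence CE and DCE generate admissible runs, and by (1.3) so does IDCE.

The identity in the next lemma expresses the known fact that the update adds a quadratic inequality to the one defining the ellipsoid; see [5,11]. Let

$$\varphi(\alpha)=\ln\left[\frac1\delta\left(1+\frac{s\alpha}{1+2\alpha}\right)\right]=\ln\frac{(n+1)(n-1+2\alpha)}{n^2(1-\alpha)^2(1+2\alpha)}.$$

**Lemma 2.1.** *In an admissible run, $V_k>0$, $\beta_k<1$, and*

$$\delta_kV_{k+1}=V_k+s_k(\beta_k-\alpha_k)(1-\beta_k),\tag{2.3}$$

$$\ln(V_{k+1}/V_k)\ge\varphi(\alpha_k).\tag{2.4}$$

*Inequality (2.4) is strict if $\alpha_k<\beta_k/2$. It is an equality if $\alpha_k=\beta_k/2$ and $z_k$ is an eigenvector of $H_k$.*

**Proof.** Assume inductively that $V_k>0$, so that $\beta_k<1$. Omitting the index $k$, we obtain from (2.2) that

$$\delta(1-V_{k+1})=1-V-2\tau\beta+\tau^2+s(\beta-\tau)^2.$$

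Together with (2.1), this gives (2.3). Since $V\le1-\beta^2$ and $\beta>\alpha$,

$$\frac{\delta V_{k+1}}V\ge1+s\frac{\beta-\alpha}{1+\beta}>0.$$

The middle expression is strictly increasing in $\beta>-1$, and $\beta\ge2\alpha$. The remaining assertions follow. □

In particular, $\alpha_k\in[-\frac1{2n},\frac12)$. Hence $\tau_k,\delta_k,s_k$ are bounded above and away from zero, and

$$H_k\preceq K_k\preceq5H_k,\qquad \operatorname{tr}(K_k-H_k)=\frac{2\beta_k}{1+\alpha_k}t_k\le3t_k.\tag{2.5}$$

### 2.2. The extremal depth

Since $V_k\le1$, inequality (2.4) bounds the partial sums of $\varphi(\alpha_k)$ from above. We now show that, under this restriction, the constant depth $\alpha_*$ removes the most volume in the long run.

The number $\alpha_*$ is the smaller root of $2n\alpha^2-(3n+2)\alpha+1$. This polynomial is negative at $1/(3n+1)$, so $0<\alpha_*<1/(3n+1)$. Moreover,

$$(n+1)(n-1+2\alpha)-n^2(1-\alpha)^2(1+2\alpha)=-(1+n\alpha)\big(2n\alpha^2-(3n+2)\alpha+1\big),$$

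so $\varphi(\alpha_*)=0$.

**Lemma 2.2.** *There is $M\in(0,n/2)$ such that $v(\alpha)\le v_*+M\varphi(\alpha)$ for all $\alpha\in(-1/n,1/2]$.*

**Proof.** Differentiation gives $(n-1)\varphi'/(2v')=p_1/p_2$, where

$$p_1=(1+\alpha)\big(1+(3n-2)\alpha+4\alpha^2\big),\qquad p_2=\Big(1+\frac{2\alpha}{n-1}\Big)(1+2\alpha)(1+n\alpha).$$

Let $r=p_1(\alpha_*)/p_2(\alpha_*)$. We have $r>1$, because $2/(n-1)<1$ and

$$1+(3n-2)\alpha+4\alpha^2-(1+2\alpha)(1+n\alpha)=(2n-4)\alpha(1-\alpha).$$

For $0\le4\alpha\le3n-8$ we also have $p_1\le(1+2\alpha)(1+(3n-3)\alpha)$. Using $n\alpha_*<1/3$ and $n\ge4$, we get

$$r<\frac{1+(3n-3)\alpha_*}{1+n\alpha_*}<\frac{3(2n-1)}{4n}\le\frac{3(3n+2)(n-1)}{4n(n+2)}=\frac{p_1(1/2)}{p_2(1/2)}.$$

Thus the cubic $p_1-rp_2$ is positive at $1/2$. It is negative at $-1/n$, where $p_2=0$ and $p_1<0$. Its leading coefficient $4-4nr/(n-1)$ is negative. It therefore has one root below $-1/n$ and one above $1/2$, and its third root is $\alpha_*$.

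Take $M=(n-1)/(2r)$. On the stated interval,

$$(v-M\varphi)'=v'\cdot\Big(1-\frac{p_1}{rp_2}\Big)$$

is positive to the left of $\alpha_*$ and negative to its right. The maximum of $v-M\varphi$ is therefore $v_*$. □

### 2.3. Decrease of volumes

**Theorem 2.1.** *Every admissible run, and in particular every run of IDCE, satisfies*

$$\operatorname{Vol}(E_m)\ge V_0^{n/2}e^{-mv_*}\operatorname{Vol}(E_0).\tag{2.6}$$

*For $A=L_{-1}I$ and $\|x^*\|=2\alpha_*R$, each step of IDCE multiplies the volume by exactly $e^{-v_*}$. Furthermore,*

$$v_*<\frac8{9n}<\frac{16}9v(0),\qquad \lim_{n\to\infty}\frac{v_*}{v(0)}=\frac{16}9.\tag{2.7}$$

**Proof.** Lemmas 2.1 and 2.2 give

$$\sum_{k<m}v(\alpha_k)\le mv_*+M\ln\frac{V_m}{V_0}\le mv_*+\frac n2\ln\frac1{V_0},$$

which is (2.6).

In the stated instance $y_k=x^*$, so $\alpha_k=\beta_k/2$. Also, $z_k$ remains an eigenvector of $H_k$, so $V_k=1-\beta_k^2$. Since $\beta_0=2\alpha_*$, the equality case of Lemma 2.1 gives $V_k=V_0$ and $\alpha_k=\alpha_*$ for all $k$.

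From (1.2) we obtain $\frac1{2n}<v(0)<\frac1{2n}+\frac1{10n^3}$ and

$$v_*-v(0)\le\frac{\alpha_*(1+n\alpha_*/2)}{1-\alpha_*^2}<\frac7{18n}\cdot\frac{3n+1}{3n+2}<\frac7{18n}-\frac1{10n^3}.$$

This proves the inequalities in (2.7). The limit follows from $n\alpha_*\to1/3$ and

$$v(\alpha)=\frac{(1+n\alpha)^2}{2n}+O(n^{-3})\qquad(0\le\alpha\le1/n).\tag{2.8}$$

□

## 3. Lower complexity bounds for the IDCE method

### 3.1. The Krylov determinant

Define

$$W_k=\det[z_k,H_kz_k,\dots,H_k^{n-1}z_k].$$

By the Vandermonde formula, $W_k\ne0$ exactly when $H_k$ has distinct eigenvalues and $z_k$ is orthogonal to none of its eigenvectors. We call a run *nondegenerate* if $W_k\ne0$ for all $k$. Such a run never stops.

**Lemma 3.1.** *We have $W_{k+1}=\delta_k^{-n(n-1)/2}(\det B_k)W_k$.*

**Proof.** The vector $K_k^jz_k-H_k^jz_k$ lies in the span of $z_k,\dots,H_k^{j-1}z_k$. Replacing $H_k$ by $K_k$ therefore preserves the determinant; this is the familiar invariance of controllability under feedback. Now use (2.2) and the fact that $B_k$ commutes with $K_k$. □

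### 3.2. The exact method

Put $\Delta_k=\prod_{j<k}\delta_j$ and $d_k=z_{k+1}-z_k$. In an admissible run $\Delta_kV_k$ is nondecreasing by (2.3), so $\Delta_k\ge V_0$. The matrices $\widehat H_k=\Delta_kH_k$ satisfy

$$\widehat H_{k+1}^{-1}=\widehat H_k^{-1}-\frac{s_k}{(1+s_k)\tau_k^2\Delta_k}d_kd_k^T.\tag{3.1}$$

The next lemma says that a convergent nondegenerate run cannot neglect any axis of the ellipsoid. The component of the error along a neglected axis would grow without bound.

**Lemma 3.2.** *If an admissible run is nondegenerate and $z_k\to0$, then $\widehat H_k^{-1}\to0$.*

**Proof.** By (3.1), $\widehat H_k^{-1}$ decreases to a positive semidefinite limit. Suppose that the limit has rank $l\ge1$. Then there are $b>0$ and $\Gamma_k\to\infty$ such that, for large $k$, the $l$ smallest eigenvalues of $\widehat H_k$ are at most $b$ and any others are at least $b+\Gamma_k$. Let $\Pi_k$ be the spectral projector for the $l$ smallest eigenvalues.

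Since $\tau_kN_k=-z_k^Td_k\to0$, we have $\hat t_k:=\Delta_kt_k\to\infty$. As $B_k=I-\hat t_k\widehat H_{k+1}^{-1}$,

$$\|\Pi_{k+1}z_{k+1}\|\ge(\hat t_k/b-1)\|\Pi_{k+1}z_k\|.\tag{3.2}$$

We compare consecutive projectors by the argument of Davis and Kahan [6]. The matrix $X=(I-\Pi_k)\Pi_{k+1}$ satisfies

$$\widehat H_kX-X\widehat H_{k+1}=-(I-\Pi_k)(\widehat H_{k+1}-\widehat H_k)\Pi_{k+1}.$$

The left side has norm at least $\Gamma_k\|X\|$. By (2.5), $\widehat H_{k+1}-\widehat H_k$ is a positive multiple of $z_kz_k^T$ with trace at most $3\hat t_k$. Hence

$$\Gamma_k\|X\|\,\|z_k\|\le3\hat t_k\|\Pi_{k+1}z_k\|.$$

The two projectors have equal rank, so $\|\Pi_k(I-\Pi_{k+1})\|=\|X\|$. It follows that

$$\|\Pi_kz_k\|\le(1+3\hat t_k/\Gamma_k)\|\Pi_{k+1}z_k\|.$$

Combining this with (3.2) gives

$$\|\Pi_{k+1}z_{k+1}\|\ge\frac{\hat t_k/b-1}{1+3\hat t_k/\Gamma_k}\|\Pi_kz_k\|.$$

The factor tends to infinity, and $\Pi_kz_k\ne0$ by nondegeneracy. This contradicts $z_k\to0$. □

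**Theorem 3.1.** *Every nondegenerate admissible run satisfies*

$$\limsup_{k\to\infty}\frac{f(c_k)-f^*}{\rho_*^k}>0.$$

**Proof.** Suppose that $\|z_k\|^2=o(\rho_*^k)$. By Lemma 3.2, summing (3.1) gives

$$\|H_k^{-1}\|\le C\sum_{j\ge k}\frac{\Delta_k}{\Delta_j}\|d_j\|^2$$

for some constant $C$. The positive sequence $\rho_*^{j/2}/\Delta_j$ tends to zero, so infinitely many of its terms are at least as large as all later terms. For these indices $k$,

$$\|H_k^{-1}\|\le C\sum_{j\ge k}\rho_*^{(k-j)/2}\|d_j\|^2=o(\rho_*^k).$$

However, (2.6) gives $\|H_k^{-1}\|\ge(\det H_k)^{-1/n}\ge V_0\rho_*^k(\det H_0)^{-1/n}$, a contradiction. □

It remains to show that IDCE is nondegenerate on typical instances. The minimum in (1.4) obstructs a direct use of analytic continuation, so we specialize the data algebraically.

We use Chevalley's extension theorem in the following form [1, 5.18–5.21]. Every homomorphism from a subring of $\mathbb R$ to $\mathbb C$ extends to a homomorphism $\psi:\mathcal O\to\mathbb C$, where $\mathcal O$ is a subring of $\mathbb R$ with two properties:

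- $\mathcal O$ is integrally closed in $\mathbb R$, and so contains the square roots of its positive elements;
- every $x\in\mathcal O$ with $\psi(x)\ne0$ is invertible in $\mathcal O$.

**Lemma 3.3.** *Let $R=L_{-1}=1$ and $A=\operatorname{diag}(a_1,\dots,a_n)\prec I$. If $a_1,\dots,a_n,x_1^*,\dots,x_n^*$ are algebraically independent over $\mathbb Q$, then the run of IDCE is nondegenerate.*

**Proof.** Here $L_k=1$ for all $k$, and $W_0\ne0$. Choose $\psi$ so that it fixes $\mathbb Q$, sends every $a_i$ to $1$, sends $x_1^*$ to a transcendental number, and sends $x_2^*,\dots,x_n^*$ to $0$.

We prove by induction that $z_k$ and $H_k$ have entries in $\mathcal O$, with

$$\psi(z_k)=(\zeta_k,0,\dots,0)^T,\qquad \psi(H_k)=\operatorname{diag}(p_k,q_k,\dots,q_k),$$

where $q_k\ne0$ and $p_k\zeta_k^2$ is transcendental. This holds for $k=0$, with $p_0=q_0=1$.

Given the assertion up to $k$, the entries of $H_k^{-1}$ and the numbers $N_k^{\pm1}$ lie in $\mathcal O$. The number $u_k=\psi(\beta_k)$ satisfies $u_k^2=p_k\zeta_k^2$, so it is transcendental. For $j\le k$, the number $f(y_j)-f^*=\frac12\|(I-A)z_j\|^2$ is mapped to zero. Whichever index attains the minimum in (1.4), we therefore get $\psi(h_k)=\zeta_k^2/2$ and $\psi(\alpha_k)=u_k/2$. Thus $\tau_k,\delta_k,s_k,1+s_k$ lie in $\mathcal O$ and have nonzero images.

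By (2.2), $p_{k+1}/q_{k+1}=\prod_{j\le k}\psi(1+s_j)$, and $\psi(B_k)$ is diagonal. Its first diagonal entry is

$$1-\frac{2+nu_k}{2(n+1)u_k}\ne0,$$

and the others all equal

$$1-\frac{2+nu_k}{2(n+1)u_k}\prod_{j=0}^k\frac{(n+1)(2+u_j)}{(n-1)(2-u_j)}.\tag{3.3}$$

The last identity in (2.1) gives $p_{k+1}\zeta_{k+1}^2=T(u_k)^2$, where

$$T(u)=\frac{(n+2)u-2}{n(2-u)}.$$

Since $T$ is an invertible Möbius map over $\mathbb Q$, this completes the induction and shows that $u_{k+1}=\pm T(u_k)$.

Suppose that (3.3) vanishes. Each $u_j$ is a Möbius function of $u_k$ over $\mathbb Q$, and $u_k$ is transcendental. Hence (3.3) vanishes identically as a rational function of $u_k$.

At $u_k=2$, the factor with $j=k$ has a pole and the coefficient of the product is $1/2$. Some earlier factor must therefore vanish there, so $u_j=-2$ for some $j<k$. But $|T(-2)|=(n+3)/(2n)\le1$, and $T$ maps $[-1,1]$ into itself. This forces $|u_k|\le1$, a contradiction.

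Thus $\psi(\det B_k)\ne0$ for every $k$, and Lemma 3.1 finishes the proof. □

**Theorem 3.2.** *Fix $R,L_{-1}>0$. For Lebesgue almost every $(A,x^*)$ with $0\prec A\prec L_{-1}I$ and $\|x^*\|\le R/2$, the IDCE method never stops, and*

$$\limsup_{k\to\infty}\frac{f(y_k)-f^*}{\rho_*^k}>0,\qquad\text{where }\rho_*>e^{-16/(9n^2)}.$$

**Proof.** Rescale so that $R=L_{-1}=1$, and rotate so that $A$ is diagonal. Almost every $A$ has algebraically independent eigenvalues. For each such $A$, the hypothesis of Lemma 3.3 fails only for $x^*$ in a countable union of algebraic hypersurfaces. Theorem 3.1 therefore applies almost everywhere. Finally,

$$f(y_k)-f^*=\tfrac12\|(I-A/L_k)z_k\|^2,\tag{3.4}$$

and here $I-A/L_k$ is a fixed invertible matrix. □

### 3.3. The method with perturbed depths

Theorem 3.2 leaves open the possibility that occasional iterates are much better than the rest. We now exclude this when the depths are subject to small random errors.

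**The perturbed method.** Fix $0<\omega\le\frac1{2n}$. Compute $h_k$ by the rule of CE, DCE or IDCE, and use $\alpha_k=h_k/N_k-\xi_k$, where the $\xi_k$ are independent and uniform on $[0,\omega]$.

The perturbation makes each cut slightly shallower, and the run remains admissible.

**Theorem 3.3.** *Suppose that $A$ has distinct eigenvalues and that $x^*$ is orthogonal to none of its eigenvectors. Then, with probability one, the perturbed method never stops and*

$$\ln\big(f(c_k)-f^*\big)=\frac2n\ln\operatorname{Vol}(E_k)+O\big(\sqrt{k\ln k}\big),\tag{3.5}$$

*with a constant that depends on the run. Consequently, with probability one, all sufficiently small $\varepsilon>0$ satisfy*

$$f(c_k)-f^*>\varepsilon\qquad\text{for every }k\le\tfrac9{16}n^2\ln(1/\varepsilon).\tag{3.6}$$

*For IDCE, both statements also hold with $y_k$ in place of $c_k$, provided that no number $\eta^iL_{-1}$, $i\ge0$, is an eigenvalue of $A$.*

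**Proof.** *Step 1: the matrices $B_k$ are not too close to singular.* Condition on $\xi_0,\dots,\xi_{k-1}$ and regard

$$\frac{K_k}{t_k}=\frac2{1+\alpha_k}\left(\frac{N_k}{s_k}H_k+\frac1{N_k}z_kz_k^T\right)$$

as a function of $\alpha_k$. Since $s_k$ increases with $\alpha_k$, and $\alpha_k<1/2$, the logarithm of each ordered eigenvalue $\lambda$ of this matrix decreases at rate at least $2/3$.

The corresponding eigenvalue of $B_k$ is $1-1/\lambda$. For $0<\gamma\le1/2$, it lies in $(-\gamma,\gamma)$ only for $\alpha_k$ in an interval of length at most $\frac32\ln\frac{1+\gamma}{1-\gamma}\le4\gamma$.

Let $\gamma_k$ be the minimum of $1$ and the smallest singular value of $B_k$. We have shown that $\Pr(\gamma_k<\gamma)\le4n\gamma/\omega$. Thus, almost surely, every $B_k$ is invertible, and the run never stops. By the Borel–Cantelli lemma, almost surely $\gamma_k\ge k^{-2}$ for all large $k$. Fix such a run.

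*Step 2: the matrices $B_k$ are not too large on average.* By (2.5), the norms $\|H_k\|$ and $\|H_k^{-1}\|$ grow at most exponentially. So does $\|z_k\|$, because $V_k>0$ gives $\|z_k\|^2\le\|H_k^{-1}\|$. Hence $\ln|W_m|\le O(m)$.

The hypotheses give $W_0\ne0$, so Lemma 3.1 yields $\sum_{k<m}\ln|\det B_k|\le O(m)$. Since $1+\|B_k\|\le2\gamma_k^{-n}|\det B_k|$, we obtain

$$\sum_{k<m}\ln(1+\|B_k\|)=O(m\ln m).\tag{3.7}$$

*Step 3: the ellipsoids are not too elongated.* We compare trace and determinant, as is done for upper bounds in [11]. Let

$$\Theta_k=\frac{\operatorname{tr}H_k}{n(\det H_k)^{1/n}}\ge1.$$

By (2.5),

$$\Theta_{k+1}\le5\Theta_k,\qquad \Theta_{k+1}-\Theta_k\le\frac{3t_k}n\|K_k^{-1}\|\le1+\|B_k\|.$$

Suppose that $\Theta_m\ge10^J\Theta_0$ for an integer $J\ge1$. For $0\le j\le J$, let $k_j$ be the first index with $\Theta_{k_j}\ge10^j\Theta_0$. Then $\Theta_{k_j}\le5\cdot10^j\Theta_0$. Each of the disjoint intervals $[k_j,k_{j+1})$ therefore contains an index $k$ with $\Theta_{k+1}-\Theta_k\ge10^j/m$.

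It follows that the sum in (3.7) is at least

$$\tfrac12J(J-1)\ln10-J\ln m.$$

Hence $\ln\Theta_m=O(\sqrt{m\ln m})$. Every eigenvalue of $H_m$, divided by $(\det H_m)^{1/n}$, lies between $(n\Theta_m)^{1-n}$ and $n\Theta_m$.

*Step 4: the function values.* We have $d_k^TH_kd_k=\tau_k^2$ and $\|z_k\|\le\|z_{k+1}\|/\gamma_k$. Therefore

$$\frac{\gamma_k^2\tau_k^2}{4\|H_k\|}\le\|z_{k+1}\|^2\le\|H_{k+1}^{-1}\|.$$

Since $(\det H_k)^{-1/n}$ is a constant multiple of $\operatorname{Vol}(E_k)^{2/n}$, Step 3 gives (3.5).

Choose $\rho$ with $e^{-16/(9n^2)}<\rho<\rho_*$. By (3.5) and (2.6), there is $c>0$ such that $f(c_k)-f^*\ge c\rho^k$ for all $k$. This implies (3.6). The assertion about $y_k$ follows from (3.4), since backtracking produces only finitely many values $L_k$. □

## 4. An extremal example

We now construct nondegenerate runs in which every step rotates and shrinks the entire configuration about $x^*$.

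**Theorem 4.1.** *For every $\kappa\in[0,1/2]$ there are $\alpha\in[0,\alpha_*]$, an orthogonal matrix $Q$, and an initial pair $(z_0,H_0)$ with $V_0>3/4$, such that the run defined by $\alpha_k=\kappa\beta_k$ is nondegenerate and satisfies*

$$\alpha_k=\alpha,\qquad z_k=\rho^{k/2}Q^kz_0,\qquad H_k=\rho^{-k}Q^kH_0Q^{-k},\tag{4.1}$$

*where $\rho=e^{-2v(\alpha)/n}$. As $n\to\infty$, uniformly in $\kappa$, the condition number of $H_0$ is $1+O(n^{-1/2}\ln n)$, and*

$$\frac{v(\alpha)}{v(0)}=\left(\frac2{2-\kappa}\right)^2+O(1/n).\tag{4.2}$$

*If $\kappa\ge\frac12-n^{-2}$, then $v(\alpha)/v_*=1-O(n^{-2})$.*

Fix for the moment $\alpha\in[0,\alpha_*]$, and put $q=(1+s)^{1/n}$ and $\theta=\ln q$. Then $\rho=\delta/q$.

The eigenvalues that we need solve a system of Bethe type, similar to the equations of the discrete Ruijsenaars–Schneider model [9]. The idea of solving such a system by minimizing a convex potential is that of Yang and Yang [12].

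**Lemma 4.1.** *There are numbers $\lambda_1,\dots,\lambda_n\in(0,1)$, depending continuously on $\alpha$, such that $q\lambda_i<\lambda_{i+1}$ for $i<n$ and*

$$\left(\frac1{\lambda_i}-1\right)^2\prod_{j\ne i}\frac{q\lambda_i-\lambda_j}{\lambda_i-q\lambda_j}=\rho q^{n-1},\qquad i=1,\dots,n.\tag{4.3}$$

*Moreover, $\lambda_n/\lambda_1=1+O(n^{-1/2}\ln n)$, uniformly in $\alpha$.*

**Proof.** Define

$$F(d)=\ln\frac{qe^d-1}{e^d-q}\quad(d>\theta),\qquad Y(x)=\ln(\rho q^{n-1})-2\ln(e^{-x}-1)\quad(x<0).$$

In the variables $x_i=\ln\lambda_i$, system (4.3) reads

$$Y(x_i)=\sum_{j<i}F(x_i-x_j)-\sum_{j>i}F(x_j-x_i).\tag{4.4}$$

The function $F$ is positive and decreasing, while $Y'>2$. Both functions tend to $+\infty$ logarithmically at the finite endpoint of their domain. If $\mathcal F$ and $\mathcal Y$ are their antiderivatives, then

$$\sum_i\mathcal Y(x_i)-\sum_{j<i}\mathcal F(x_i-x_j)$$

is continuous and strongly convex on the polyhedron $\{x_{i+1}-x_i\ge\theta,\ x_n\le0\}$.

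At a boundary point, its derivative toward any interior point is $-\infty$. Its unique minimizer is therefore interior and solves (4.4). Continuity in $\alpha$ follows from uniqueness and the implicit function theorem.

For the last assertion, put $b=n^{-3/2}$. Since $\theta=O(n^{-2})$, we have $b\ge2\theta$ for large $n$. The bound $F(d)\le\theta+(q-q^{-1})/(d-\theta)$ gives

$$S:=\sum_{l=1}^{n-1}F(lb)=O(n^{-1/2}\ln n).$$

Let $\bar x$ be the zero of $Y$, and let $i$ maximize $x_i-ib$. Then $x_i-x_j\ge(i-j)b$ for $j<i$, so (4.4) gives $Y(x_i)\le S$. Consequently

$$x_n\le x_i+nb\le\bar x+S/2+nb.$$

Taking instead an index that minimizes $x_i-ib$ gives $x_1\ge\bar x-S/2-nb$. Hence $x_n-x_1\le S+2nb$. □

**Proof of Theorem 4.1.** Let $H_0=\operatorname{diag}(\lambda_i/q)$, and define a positive vector $w$ by

$$w_i^2=(1-q^{-1})\lambda_i\prod_{j\ne i}\frac{\lambda_i-q\lambda_j}{\lambda_i-\lambda_j}.$$

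This is the standard formula for a rank-one update with prescribed eigenvalues. Indeed, for $K=H_0+ww^T$, comparison of residues gives

$$\frac{\det(\lambda I-K)}{\det(\lambda I-H_0)}=1-\sum_i\frac{w_i^2}{\lambda-\lambda_i/q}=\prod_i\frac{\lambda-\lambda_i}{\lambda-\lambda_i/q}.\tag{4.5}$$

Thus $K$ has eigenvalues $\lambda_i$. Setting $\lambda=0$ shows that $w^TH_0^{-1}w=q^n-1=s$.

The reciprocal of (4.5) is $1+w^T(\lambda I-K)^{-1}w$. Hence the coordinates $\tilde w_i$ of $w$ in an orthonormal eigenbasis of $K$ satisfy

$$\tilde w_i^2=(1-q^{-1})\lambda_i\prod_{j\ne i}\frac{\lambda_i-\lambda_j/q}{\lambda_i-\lambda_j}.$$

System (4.3) says precisely that $(1-1/\lambda_i)^2\tilde w_i^2=\rho w_i^2$. With suitable signs, these eigenvectors form an orthogonal matrix $Q$ such that

$$K=qQH_0Q^T,\qquad (I-K^{-1})w=\sqrt\rho\,Qw.$$

Set $z_0=\frac12(1+\alpha)\sqrt s\,w$. A step of depth $\alpha$ has $N_0=s(1+\alpha)/2$, $K_0=K$ and $t_0=1$. It therefore produces

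$$z_1=\sqrt\rho\,Qz_0,\qquad H_1=\rho^{-1}QH_0Q^T.$$

This similarity commutes with the iteration and preserves $\beta_k$ and $V_k$. So the run of constant depth $\alpha$ satisfies (4.1), with constant $\beta_k=\beta$ and $V_k=V$. It is nondegenerate, because the $\lambda_i$ are distinct and all $w_i$ are nonzero.

Next, $\|w\|^2=\operatorname{tr}(K-H_0)<n\theta=\ln(1+s)$. Since $H_0\prec I$, $\alpha<1/12$ and $s<1$,

$$\beta^2\le1-V<\tfrac14(1+\alpha)^2s\ln(1+s)<\tfrac14.$$

The same estimate gives $1-V=O(n^{-2})$ and $\beta=O(1/n)$.

We now choose $\alpha$. The function $\alpha-\kappa\beta$ is continuous in $\alpha$ and nonpositive at $0$. At $\alpha=\alpha_*$ we have $\beta\le2\alpha_*$, since otherwise Lemma 2.1 would give $V_1>V_0$. Hence $\alpha=\kappa\beta$ for some $\alpha\in[0,\alpha_*]$.

For this $\alpha$, identity (2.3) becomes

$$(\beta-\alpha)(1-\beta)=\frac{\delta-1}sV=\frac{(1-\alpha)(1-n\alpha)}{2(n+1)}V.$$

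Thus $n\beta=(1+n\alpha)/2+O(1/n)$, and so $1+n\alpha=2/(2-\kappa)+O(1/n)$. Now (2.8) gives (4.2).

Finally, if $\kappa\ge\frac12-n^{-2}$, then $\beta=2\alpha+O(n^{-3})$. Since $V=(1-\beta^2)(1+O(n^{-2}))$, the same identity gives

$$\delta=1+\frac{s\alpha}{1+2\alpha}+O(n^{-4}).$$

Hence $\varphi(\alpha)=O(n^{-4})$. On $[0,\alpha_*]$ we have $\varphi'\ge2/n$ and $v'\le2$, so $v_*-v(\alpha)=O(n^{-3})$. □

**Corollary 4.1.**

(i) *There are quadratic functions with condition number $1+O(n^{-1/2}\ln n)$ on which CE and DCE, started from a ball with $\|x^*\|\le R/2$, multiply the error by exactly $e^{-2v(0)/n}$ at every step.*

(ii) *Let $A=\mu I$ with $\mu=(1-n^{-2})L_{-1}$. From a suitable initial ellipsoid with axis ratio $1+O(n^{-1/2}\ln n)$, IDCE generates a nondegenerate run that multiplies $f(y_k)-f^*$ by the same factor $\rho_*^{1-O(n^{-2})}$ at every step.*

**Proof.** For (i), take $\kappa=0$, $A=H_0^{-1}/R^2$ and $x^*=-A^{-1/2}z_0$. Then $\|x^*\|^2=R^2(1-V_0)<R^2/4$. The values $f(c_k)$ decrease, so DCE coincides with CE.

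For (ii), take $\kappa=\mu/(2L_{-1})$, $P_0=(\mu H_0)^{-1}$ and $c_0=x^*+z_0/\sqrt\mu$. Along (4.1) the values $f(y_k)$ decrease, by (3.4). Hence (1.4) reduces to $h_k=\kappa\|z_k\|^2$, which is the rule $\alpha_k=\kappa\beta_k$. □

Thus the exponent in Theorem 3.1 is optimal up to a factor $1-O(n^{-2})$. We have not shown that it is attained on a set of instances of positive measure, or by the perturbed method. It also remains open whether (3.6) holds for almost every instance without perturbations.

## 5. Numerical values

Table 1 evaluates the formulas in the dimensions tested in [2]. The three middle columns are asymptotic numbers of iterations per decimal digit of accuracy, namely $n(n+1)\ln10$, $\frac{n\ln10}{2v(0)}$ and $\frac{n\ln10}{2v_*}$.

**Table 1.** Iterations per decimal digit, and the bound on the speed-up.

| $n$ | Bound of [2] | Rate of CE | Limit for IDCE | $v_*/v(0)$ |
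|---|---|---|---|---|
| 5 | 69.1 | 57.2 | 33.6 | 1.699 |
| 6 | 96.7 | 82.5 | 48.2 | 1.712 |
| 7 | 128.9 | 112.4 | 65.3 | 1.722 |
| 8 | 165.8 | 147.0 | 85.0 | 1.729 |
| 9 | 207.2 | 186.1 | 107.3 | 1.734 |
| 10 | 253.3 | 229.9 | 132.2 | 1.738 |

These are long-run rates for unconstrained problems. They do not restrict the function values during the first 100 iterations, which are the ones reported in [2].

## References

[1] M.F. Atiyah, I.G. Macdonald, Introduction to Commutative Algebra, Addison-Wesley, Reading, MA, 1969.

[2] A. Beck, S. Sabach, An improved ellipsoid method for solving convex differentiable optimization problems, Oper. Res. Lett. 40 (2012) 541–545.

[3] R.G. Bland, D. Goldfarb, M.J. Todd, The ellipsoid method: a survey, Oper. Res. 29 (1981) 1039–1091.

[4] S. Bubeck, Convex optimization: algorithms and complexity, Found. Trends Mach. Learn. 8 (2015) 231–357.

[5] B.P. Burrell, M.J. Todd, The ellipsoid method generates dual variables, Math. Oper. Res. 10 (1985) 688–700.

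[6] C. Davis, W.M. Kahan, The rotation of eigenvectors by a perturbation. III, SIAM J. Numer. Anal. 7 (1970) 1–46.

[7] J.B.G. Frenk, J. Gromicho, S. Zhang, A deep cut ellipsoid algorithm for convex programming: theory and applications, Math. Program. 63 (1994) 83–108.

[8] J.-L. Goffin, Convergence rates of the ellipsoid method on general convex functions, Math. Oper. Res. 8 (1983) 135–150.

[9] F.W. Nijhoff, O. Ragnisco, V.B. Kuznetsov, Integrable time-discretisation of the Ruijsenaars–Schneider model, Comm. Math. Phys. 176 (1996) 681–700.

[10] M. Obozov, A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, preprint, arXiv:2612.37288, 2026.

[11] A. Rodomanov, Y. Nesterov, Subgradient ellipsoid method for nonsmooth convex problems, Math. Program. 199 (2023) 305–341.

[12] C.N. Yang, C.P. Yang, Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction, J. Math. Phys. 10 (1969) 1115–1122.
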